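\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\fn}[1]{\mathit{#1}}
\newcommand{\SA}{\mathsf{SA}}
\newcommand{\Terr}{\mathrm{Terr}}
\newcommand{\step}[1]{\smallskip\noindent\textit{#1}}

\title{Unification Is Asymptotically Faster than Lazy Evaluation\\
in On-line Symbolic Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unification and lazy evaluation both let a program use a data structure before its contents are known, and both fill each memory cell at most once. We prove that unification can nevertheless be asymptotically faster. We give a non-overlapping Horn clause program that turns a stream of commands into a stream of answers with one constant-time resolution step per command and no backtracking. Every purely functional call-by-need program for the same task needs $\Omega(n\log\log n)$ steps in total on some input of length at most $n$. On some such input it needs $\Omega(\log n)$ steps for a single answer, and this bound is tight. The lower bounds hold in the setting of Pippenger's comparison of pure and impure Lisp: computation is on-line, data items are opaque tokens, and memory is reached through pointers, without primitive arrays. The proofs use a property that thunks have and logical variables lack: a thunk that depends on future input waits for exactly one other thunk.
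\end{abstract}

\section{Introduction}

A logic program can compute with a term whose parts are not yet known. It leaves a variable in place of each missing part, and a later resolution step binds that variable. A lazy functional program leaves a thunk instead, which is evaluated when its value is needed. Both mechanisms allow streams to be produced piece by piece, and neither ever overwrites a value.

Fu and Komendantskaya~\cite{FK16} compared resolution by unification (LP-Unif), resolution by term matching (LP-TM) and structural resolution (LP-Struct). They also introduced partial LP-Unif, a demand-driven form of resolution modelled on lazy functional languages. Their notions of productivity describe whether answers are produced. We ask how quickly they are produced, and whether resolution offers anything here that lazy evaluation does not.

\begin{example}\label{ex:fill}
Take the program
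\[
\kappa_1:\ \Rightarrow \fn{Fill}(\fn{Nil},\fn{Nil})\qquad
\kappa_2:\ \fn{Fill}(s,s')\Rightarrow \fn{Fill}(\fn{Cons}(x,s),\fn{Cons}(x,s')).
\]
Suppose that a data structure contains the lists $[x_1,x_2,x_3]$ and $[x_2,x_3,x_1]$ of the same unbound variables. Resolving $\fn{Fill}([A,B,C],[x_1,x_2,x_3])$ turns the second list into $[B,C,A]$. In this way $b+1$ steps apply any prepared permutation of $b$ items. Whoever built the lists did not have to know when, or by which route, the items would arrive.
\end{example}

Pippenger~\cite{Pip97} used the repeated application of one permutation to show that eager pure Lisp is slower than Lisp with assignment by a logarithmic factor. Bird, Jones and de Moor~\cite{BJdM97} then solved his problem in linear time with a lazy program. Their technique can imitate Example~\ref{ex:fill}: thunks take the place of the variables and fetch the items from the input stream. This suggests the following question. Can laziness always imitate the logical variable at constant cost, at least for deterministic programs?

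We show that it cannot. The separating problem, $\SA$, is to interpret a stream of commands that create, bind and inspect single-assignment variables. Our results on inputs of length at most $n$ are as follows.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
 & Total steps & Steps for the slowest answer\\
\hline
LP-Unif, partial LP-Unif, LP-Struct & $O(n)$ & $O(1)$\\
Call-by-need, lower bound & $\Omega(n\log\log n)$ & $\Omega(\log n)$\\
Call-by-need, upper bound & $O(n\log n)$ & $O(\log n)$\\
\hline
\end{tabular}
\end{center}

The lower bounds are worst-case bounds, and they carry the restrictions of~\cite{Pip97,BJdM97}. The computation is \emph{on-line}: each answer is given before the next command is read. It is \emph{symbolic}: data items can be moved and compared, but not constructed or taken apart. Memory is a pointer structure, with no arrays or address arithmetic. The lazy program may be higher-order, may build cyclic and infinite structures, and receives its input as a lazy list.

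The logic program uses no search, no extra-logical feature and no unification of two large terms. Binding a variable is a special case of assignment, so the theorems also separate lazy from impure programs. Their content is stronger than that, because the faster program is pure and writes each cell once. No argument based only on the scarcity of writes can prove them.

We use a different property of thunks. A thunk that cannot yet be evaluated is waiting for one other thunk, and this link does not depend on the future input. The thunks awakened by new input therefore form a tree, and a small set of \emph{hubs} lies close to all of them. A variable, by contrast, can be bound through any path that reaches it.

The argument has four parts.
\begin{itemize}
\item Section~\ref{s:sa} defines $\SA$ by a logic program and gives the upper bounds for resolution.
\item Section~\ref{s:lazy} defines lazy programs and establishes the properties of hubs.
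\item Section~\ref{s:time} proves the lower bound on total time (Theorem~\ref{th:time}), using walks on an expander.
\item Section~\ref{s:delay} proves the tight bound on the time for one answer (Theorem~\ref{th:delay}), using points, lines and planes of a projective space.
\end{itemize}
Related work and open questions follow in Sections~\ref{s:related} and~\ref{s:concl}. Logarithms are to base $2$.

\section{Single Assignment by Resolution}\label{s:sa}

We recall the terminology of~\cite{FK16}. An LP-Unif step is a step of SLD-resolution. An LP-TM step is one in which the selected atom is an instance of the clause head. LP-Struct alternates LP-TM normalisation with a substitutional step, which only applies a unifier to the goal. Partial LP-Unif selects only atoms that contain a labelled variable, and passes labels on through bindings. A program is \emph{non-overlapping} if no two of its heads have a common instance, and \emph{LP-TM terminating} if it has no infinite LP-TM reduction.

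We assume an infinite set of constants called \emph{tokens}. We fix a constant $R$ large enough for the list manipulations below; $R=20$ is ample. We write $\underline{x}$ for $x_1,\dots,x_R$, and $\underline{x}[t/i]$ for this tuple with its $i$th component replaced by $t$.

\begin{definition}[The program $\Phi_{\SA}$]
The program consists of the fact $\Rightarrow\fn{Run}(\fn{Nil},\fn{Nil},\underline{x})$ and the clauses
\[
\fn{Run}(s,y,\underline{v})\Rightarrow\fn{Run}(\fn{Cons}(C,s),\fn{Cons}(O,y),\underline{u})
\]
given by the following table. The indices $i,j,k\le R$ are distinct, and $t,z,z'$ are variables.
\begin{center}
\begin{tabular}{llll}
Command $C$ & Answer $O$ & $\underline{u}$ & $\underline{v}$\\
\hline
$\fn{New}_i$ & $\fn{Ok}$ & $\underline{x}$ & $\underline{x}[z/i]$\\
$\fn{Copy}_{ij}$ & $\fn{Ok}$ & $\underline{x}$ & $\underline{x}[x_j/i]$\\
$\fn{Bind}_{ijk}$ & $\fn{Ok}$ & $\underline{x}[\fn{Pair}(x_j,x_k)/i]$ & $\underline{u}$\\
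$\fn{Split}_{ijk}$ & $\fn{Ok}$ & $\underline{x}[\fn{Pair}(z,z')/i]$ & $\underline{u}[z/j][z'/k]$\\
$\fn{Put}_i(t)$ & $\fn{Ok}$ & $\underline{x}[\fn{Box}(t)/i]$ & $\underline{u}$\\
$\fn{Get}_i$ & $t$ & $\underline{x}[\fn{Box}(t)/i]$ & $\underline{u}$
\end{tabular}
\end{center}
\end{definition}

A list $w$ of commands, with tokens as the arguments of $\fn{Put}$, is run by the query $\fn{Run}(w,y,\underline{x})$. We call the last $R$ arguments of the current goal its \emph{registers}.

\begin{definition}[The problem $\SA$]
A list of commands is \emph{legal} if the following hold when its commands are executed in turn.
\begin{itemize}
\item At $\fn{Put}_i(t)$, register $i$ holds a variable.
\item At $\fn{Bind}_{ijk}$, register $i$ holds a variable that does not occur in registers $j$ and $k$.
\item At $\fn{Split}_{ijk}$, register $i$ holds a $\fn{Pair}$. At $\fn{Get}_i$, it holds a $\fn{Box}$.
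\end{itemize}
The problem $\SA$ is to map each legal list to the list of answers computed for $y$.
\end{definition}

\begin{proposition}\label{p:lp}
$\Phi_{\SA}$ is non-overlapping and LP-TM terminating. On a legal list, the $i$th LP-Unif step inspects only the $i$th command and produces the $i$th answer. It can be executed in constant time on a pointer machine. Partial LP-Unif with $y$ labelled performs the same steps, and LP-Struct performs two steps per command.
\end{proposition}

\begin{proof}
The heads are distinguished by their first arguments, and every clause shortens that argument.

In a legal step, unification binds the clause variables to subterms of bounded depth in the goal. It binds the output variable to a new list cell. For $\fn{Bind}$ and $\fn{Put}$, it also binds the variable in register $i$ to a new node. It never compares two subterms of the goal or identifies two of its variables. By legality it creates no cycle, so the occurs check can be omitted. With terms stored as shared graphs, the step takes constant time.

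The label on the output variable passes to the tail of the output list, so partial LP-Unif always selects the unique goal atom. No head matches that atom while its second argument is a variable. Thus LP-Struct makes one substitutional step and one LP-TM step per command.
\end{proof}

A \emph{diagram} is a finite rooted acyclic graph whose inner nodes are pairs and whose leaves are distinct variables. The next lemma lets us describe hard inputs by diagrams. The channel in its proof is the device of~\cite{BJdM97}, written with variables.

\begin{lemma}[Copying]\label{l:copy}
For every diagram $D$ with $M$ nodes there are command lists $\mathsf{setup}_D$, of length $O(M\log M)$, and $\mathsf{copy}_D$, of length $O(M)$, with the following property. After $\mathsf{setup}_D$, each execution of $\mathsf{copy}_D$ is legal and puts into register $1$ a copy of $D$ with new variables as its leaves. Between executions, other commands may work on the copies, provided that they leave two reserved registers alone.
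\end{lemma}

\begin{proof}
We represent lists by nested pairs, so pushing and popping take $O(1)$ commands. The commands are chosen with knowledge of $D$, so no tests are needed. Following a run of merge sort, we can rearrange a list of $m$ entries in any prescribed order with $O(m\log m)$ commands.

A \emph{channel} for a permutation $\sigma$ consists of two lists of the same unbound variables $v_1,\dots,v_m$, the second rearranged by $\sigma$. To permute items $e_1,\dots,e_m$, traverse the first list and bind each $v_i$ to $\fn{Pair}(e_i,v_i')$, where $v_i'$ is new. Collect the $v_i'$ on the way. Then traverse the second list and split its entries. This yields both the $e_i$ and the $v_i'$ in permuted order. After reversing lists where necessary, we have the permuted items and a new channel for $\sigma$, at a cost of $O(m)$ commands.

The list $\mathsf{setup}_D$ builds, in the reserved registers, a channel that takes the edges of $D$ from an order grouped by target to an order grouped by source. The list $\mathsf{copy}_D$ creates a variable for each node and lists the target variables of all edges, grouped by target. It sends this list through the channel, and then binds the variable of each inner node to the pair of its children. These bindings are legal because $D$ is acyclic.
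\end{proof}

\section{Lazy Evaluation and Waiting Thunks}\label{s:lazy}

\begin{definition}[Lazy program]\label{d:machine}
A heap has three kinds of \emph{nodes}. A \emph{data node} has a tag from a finite set and at most two pointer fields. A \emph{token node} holds a token. A \emph{thunk} has a code address, a pointer to an argument, and a value field that is initially empty. Only value fields change after allocation.

A \emph{lazy program} is a finite list of instructions over a fixed number of pointer registers. In one step it can:
\begin{itemize}
\item copy a register, or load a field of a data node;
\item allocate a data node or a thunk, filling its fields from registers;
\item branch on the kind or tag of a node, on pointer equality, or on a comparison of two tokens;
\item \emph{force} a thunk, or \emph{return} from one;
\item output $\fn{Ok}$, or the token of a node in a register.
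\end{itemize}
Forcing a thunk that has a value loads that value. Otherwise the current registers and position are saved on a stack, and the \emph{thread} of the thunk starts at its code address. The registers then hold only the thunk and its argument. When the thread returns a pointer, that pointer is stored in the value field and delivered to the resumed caller. Forcing a thunk whose thread is under way is an error. No instruction inspects the stack or tests whether a thunk has a value. Only the \emph{main thread}, which runs with an empty stack, may output.

The input is supplied by special thunks $\iota_1,\iota_2,\dots$, and the main thread starts with $\iota_1$. Forcing $\iota_i$ for the first time creates its value in one step. This value is a data node tagged with the $i$th command. It points to $\iota_{i+1}$ and, for $\fn{Put}$, to a token node.
\end{definition}

This is the usual call-by-need machine~\cite{Lau93,Ses97}, specialised to a fixed program. Closures and environments are data nodes, and a thread keeps its own continuation in a list. Recursive bindings use the pointer from a thread to its own thunk. For a function from lazy lists to lazy lists, the main thread is the driver that demands the answers in order. Eager programs are those that allocate no thunks.

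\begin{definition}[Time and delay]
A lazy program \emph{solves $\SA$ on-line} if, on every legal input, it outputs the correct $i$th answer before $\iota_{i+1}$ is forced. The \emph{delay} of an answer is the number of steps since the preceding answer, or since the start. We write $\mathrm{Time}(n)$ and $\mathrm{Delay}(n)$ for the largest total number of steps and the largest delay on legal inputs of length at most $n$.
\end{definition}

We assume that $\iota_i$ is forced before the $i$th answer. The main thread can arrange this with $O(1)$ extra steps per answer.

\begin{proposition}\label{p:upper}
Some eager program solves $\SA$ on-line with $\mathrm{Delay}(n)=O(\log n)$, and hence with $\mathrm{Time}(n)=O(n\log n)$.
\end{proposition}

\begin{proof}
We use the standard simulation of a store by a tree~\cite{BG92,Pip97}. Number the variables in order of creation and keep their bindings in a binary trie. Each command needs $O(1)$ lookups and updates, and an update copies one path.
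\end{proof}

\subsection{The Completed Heap}

Fix a lazy program that solves $\SA$ on-line. For a legal prefix $w$ of the input, let $H(w)$ be the heap at the moment of the $|w|$th answer. We never discard nodes or argument pointers. Thus $H(w)$ is a directed graph of out-degree at most $2$, and its size is linear in the number of steps so far. At this moment the stack is empty, and the first input thunk without a value is $\iota=\iota_{|w|+1}$.

We count a force as one step of the forcing thread, and the steps of the callee as its own. We name each allocated node by the thread that allocates it and the position of the allocating step in that thread. Input nodes are named by their input position. The next step of a thread is determined by its own earlier steps, the immutable contents of nodes, and the value of the thunk that it forces, if any. The order in which threads are run therefore affects neither their steps nor these names.

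\begin{definition}[Completed heap]
$G(w)$ is the least collection of nodes, steps and values that is closed under the following rules.
\begin{enumerate}
\item The thunks $\iota_1,\dots,\iota_{|w|}$ have the values prescribed by $w$. No other input thunk has a value.
\item The main thread, and the thread of every non-input thunk in the collection, takes its next step, unless that step is an error or forces a thunk without a value. An allocation adds a node, and a return adds a value.
\end{enumerate}
A thunk whose thread is stopped in $G(w)$ at a force is \emph{waiting}. The thunk that it is trying to force is its \emph{parent}. The position $j\ge1$ of that step in its thread is its \emph{weight}.
\end{definition}

In words, $G(w)$ evaluates everything that can be evaluated without further input. It may be infinite. Its rules are deterministic and monotone, so $G(w)\subseteq G(w')$ whenever $w$ is a prefix of $w'$. Induction on the actual run gives $H(w)\subseteq G(w)$.

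An \emph{ancestor} of $a$ is a thunk reached from $a$ by zero or more parent links. Its \emph{distance} from $a$ is the sum of the weights of the thunks left along the way.

A \emph{window} at $w$ is the part of the run from the $|w|$th answer to the $|w'|$th answer, for some longer legal prefix $w'$. Nodes of $H(w)$ are \emph{old}, and other nodes of $H(w')$ are \emph{new}. New token nodes are \emph{fresh}. A thunk is \emph{woken} in the window if it belongs to $G(w)$, has no value in $G(w)$, and has a value in $H(w')$.

\begin{lemma}[Waking]\label{l:wake}
Consider a window of at most $W$ steps.
\begin{enumerate}
\item The woken thunks form a tree under the parent links of $G(w)$. Its root is $\iota$, and its total weight is at most $W$.
\item Every path in $H(w')$ from an old node to a fresh token has an initial segment that lies in $G(w)$ and ends at a woken thunk.
\end{enumerate}
\end{lemma}

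\begin{proof}
(1) Let $a\neq\iota$ be woken. Its whole thread runs inside the window, since the stack is empty at both ends. This thread ends with a return and agrees with the steps of $a$ in $G(w)$. As $a$ has no value in $G(w)$, it must be waiting there. In the actual run its parent receives a value before $a$ does, so the parent is woken too. Hence parent links lead from $a$ to $\iota$. The weight of $a$ is at most the number of its own steps.

(2) A fresh token is not in $G(w)$. Take the first edge of the path that is not in $G(w)$. Its source is in $G(w)$, with all its immutable fields. So the edge is the value edge of a thunk that has no value in $G(w)$.
\end{proof}

\begin{lemma}[Hubs]\label{l:hub}
Let a finite rooted tree have positive integer weights on its parent links, with total at most $W$. For every $r\geq1$ there is a set of at most $W/r+1$ nodes, called \emph{hubs}, such that every node has a hub as an ancestor at distance less than $r$.
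\end{lemma}

\begin{proof}
Take a remaining node $a$ farthest from the root, and its highest ancestor $z$ at distance less than $r$. Make $z$ a hub and delete its remaining subtree. Every deleted node is at distance less than $r$ from $z$. Unless $z$ is the root, the deleted links, including the one above $z$, weigh at least $r$. Repeat until the tree is empty.
\end{proof}

\begin{definition}[Territory]
Fix a radius $\rho$. For a thunk $z$ of $G(w)$ and $j\ge1$, the \emph{territory} $\Terr_w(z,j)$ consists of those $u\in H(w)$ for which the following holds. Some path of at most $\rho$ edges in $G(w)$ leads from $u$ to a thunk that has no value in $G(w)$ and has $z$ as an ancestor at distance less than $j$.
\end{definition}

Territories depend on $w$, but not on the window that follows it. They satisfy one bound at each moment and another over a whole run.

\begin{lemma}[Territories]\label{l:terr}\
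\begin{enumerate}
\item $\sum_z|\Terr_w(z,j)|\le j\,2^{\rho+1}|H(w)|$.
\item Consider disjoint windows at prefixes $w_1,\dots,w_m$ of a legal input $w^*$, all within the run on $w^*$. Then
\[
\sum_{i=1}^m\ \sum_{z\text{ woken in window }i}|\Terr_{w_i}(z,j)|\le 2^{\rho+j}|H(w^*)|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Fewer than $2^{\rho+1}$ nodes lie within $\rho$ edges of a given $u$. Each has at most $j$ ancestors at distance less than $j$.

(2) A thunk is woken in at most one window. So it suffices to show that, for each $u$, at most $2^{\rho+j}$ thunks $z$ ever have $u$ in their territory. Such a $z$ is determined by a node $a$ within $\rho$ edges of $u$ in $G(w^*)$, together with positive integers $j_1,\dots,j_e$ whose sum is less than $j$. Indeed, go from $a$ to the thunk forced at its step $j_1$, from there to the thunk forced at step $j_2$, and so on. By monotonicity this procedure does not depend on the prefix $w_i$. There are $2^{j-1}$ such sequences, counting the empty one.
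\end{proof}

\section{Total Time}\label{s:time}

\begin{theorem}\label{th:time}
Every lazy program that solves $\SA$ on-line in the model of Definition~\ref{d:machine} has $\mathrm{Time}(n)=\Omega(n\log\log n)$.
\end{theorem}

The hard inputs place many short, independent permutations on an expander and apply them along random walks. We show that a fast lazy program would allow the table of these permutations to be compressed.

\subsection{The Inputs}

Let $N$ be a large square, $\ell=\log N$ and $b=\lceil\sqrt\ell\,\rceil$. There is an $8$-regular undirected multigraph on $N$ vertices whose non-trivial eigenvalues have absolute value at most $5\sqrt2$; see~\cite{GG81} and~\cite[Section~8]{HLW06}. Let $\Gamma$ be its sixth power. Then $\Gamma$ has constant degree, and the non-trivial eigenvalues of its transition matrix $A$ have absolute value at most $1/2$. We need the following form of the standard estimate for expander walks~\cite{HLW06}.

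\begin{lemma}\label{l:walk}
Let $U_1,\dots,U_e$ be vertex sets of density at most $2^{-b}$, and fix $e$ times that are at least $b$ apart. A random walk from a uniform vertex is in $U_i$ at the $i$th time for all $i$ with probability at most $2^{(1-b)e}$.
\end{lemma}

\begin{proof}
Let $\Pi_i$ be the coordinate projection on $U_i$. For $f\ge b$, the matrix $A^f$ is within $2^{-b}$ in operator norm of the projection on constant vectors. Hence $\|\Pi_{i+1}A^f\Pi_i\|\le2\cdot2^{-b}$. The probability is $\langle\Pi_e\mathbf1,B\Pi_1\mathbf1\rangle/N$, where $B$ is a product of $e-1$ such operators.
\end{proof}

The diagram $D$ has a node $(v,i)$ for each vertex $v$ and each \emph{level} $0\le i\le b^2$. Its root is a balanced binary tree above level $0$. For $i<b^2$, a tree of constant size leads from $(v,i)$ to the nodes $(v',i+1)$ with $v'$ adjacent to $v$.

If $i$ is a positive multiple of $b$, we call $g=(v,i)$ a \emph{station}. A station also points to two lists of the same $b$ variables, which are private to it. The second list is the first rearranged by a permutation $\pi_g$. The \emph{table} $\pi$ consists of these $Nb$ permutations. The diagram has $O(N\ell)$ nodes.

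A \emph{trip} descends from the root to level $0$ and follows a walk of $b^2$ steps. It meets $b$ stations. At each station not yet used in the current copy of $D$, it puts $b$ tokens along the first list and then gets them along the second. All tokens in the input are distinct. A trip has $O(\ell)$ commands. A \emph{random trip} follows a random walk from a uniform vertex.

A \emph{round} is $\mathsf{copy}_D$ followed by $\lfloor N/100\rfloor$ trips. An input is $\mathsf{setup}_D$ followed by $\lceil\ell\rceil$ rounds. It is legal, has length $O(N\ell^2)$, and contains $m=\Theta(N\ell)$ trips.

\subsection{Proof of Theorem~\ref{th:time}}

Suppose that the program takes at most $T=cN\ell^2$ steps on all these inputs, for all tables, where $c\ge1$. It suffices to prove $c=\Omega(\log\ell)$, because for every large $n$ we can choose $N$ with $N\ell^2=\Theta(n)$ and input length at most $n$. We may assume $c\le\log\ell$. Put
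\[
W=\lceil10T/m\rceil=O(c\ell),\qquad r=\lfloor\ell/4\rfloor,\qquad
y=\lfloor W/r\rfloor+1=O(c),\qquad \rho=\lfloor\ell/(32y)\rfloor .
\]
Then $\rho=\Omega(\ell/\log\ell)$, so both $b$ and $\log W$ are $o(\rho)$. Fix a table $\pi$.

\step{Step 1: a prefix with many good continuations.}
Regard each trip as a window. A trip at $w$ is \emph{good} if:
\begin{enumerate}
\item[(a)] it takes at most $W$ steps;
\item[(b)] at most $b/4$ of its stations are already used;
\item[(c)] $|\Terr_w(z,j)|\le2^{j+2\rho}$ for every woken $z$ and every $j\le r$.
\end{enumerate}
Choose all trips independently at random, and then pick one of them uniformly. Condition (a) fails with probability at most $1/10$. At most $1/100$ of the stations on each level are used, so (b) fails with probability at most $4/100$ by Markov's inequality. By Lemma~\ref{l:terr}(2), condition (c) fails for only $O(rT2^{-\rho})=o(m)$ trips of any input.

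Hence there is a prefix $w$, ending just before a trip, at which a random trip is good with probability at least $1/2$. We fix $w$. From now on, all trips are alternative continuations of this one prefix. For each good trip, apply Lemmas~\ref{l:wake}(1) and~\ref{l:hub} to fix a set of at most $y$ hubs among its woken thunks.

\step{Step 2: sampling hubs.}
Let $\delta=N^{-1/(8y)}$. Select each thunk that is a hub of some good trip independently with probability $\delta$. Call a trip \emph{covered} if it is good and all its hubs are selected. Let $\mu$ be the probability that a random trip is covered.

Each good trip is covered with probability at least $\delta^y=N^{-1/8}$, so $\mathbb E\mu\ge N^{-1/8}/2$. Since $\mu\le1$, the event
\begin{equation}\label{e:mu}
\mu\ge N^{-1/8}/4
\end{equation}
has probability at least $N^{-1/8}/4$.

Let $X$ be the union of the sets $\Terr_w(z,r)$ over the selected hubs $z$. By Lemma~\ref{l:terr}(1), the sizes of these territories over all candidate hubs sum to at most some $K$ with $N\le K\le2^\rho N\ell^{O(1)}$. By (c), each has size at most $2^{r+2\rho}\le N^{5/16}$. The sum of the selected sizes therefore has mean at most $\delta K$ and variance at most $\delta KN^{5/16}$. By Chebyshev's inequality, it exceeds $2\delta K$ with probability at most $N^{5/16}/(\delta K)\le N^{-9/16}$. So we can fix a selection that satisfies both \eqref{e:mu} and $|X|\le2\delta K$.

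The \emph{map} is the following finite record.
\begin{itemize}
\item It gives the edges of $H(w)$ between members of $X$, with the fields in which they are stored.
\item For each $u\in X$, it lists the thunks without a value that lie within $\rho$ edges of $u$ in $G(w)$. For each of them, it lists the ancestors at distance less than $r$, with their distances.
\end{itemize}
We number the nodes mentioned in the map, using $O(\ell)$ bits for each number. The map determines $X\cap\Terr_w(z,j)$ for every $z$ mentioned in it and every $j\le r$. Its length in bits is at most
\begin{equation}\label{e:map}
|X|\,2^\rho\ell^{O(1)}\le\delta\,2^{2\rho}N\ell^{O(1)}\le N^{1-1/(16y)}\ell^{O(1)}=o(2^{-b}N).
\end{equation}

\step{Step 3: covered trips visit many stations.}
Let $t=\lfloor2^{-b}N\rfloor$. We choose $t$ covered trips in turn, so that each has at least $b/2$ stations that are unused at $w$ and lie on no earlier chosen trip.

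At every stage, the stations on earlier trips have density at most $2^{-b}$ on each level. By Lemma~\ref{l:walk}, a random trip meets at least $b/4$ of them with probability at most
\[
2^b\,2^{(1-b)b/4}\le N^{-1/4+o(1)}.
\]
This is less than $\mu$, so some covered trip meets fewer than $b/4$ of them. By (b), that trip is a suitable next choice.

\step{Step 4: describing one covered trip.}
We claim that the map and $O(c\ell)$ further bits determine $\pi_g$ for every unused station $g$ on a covered trip. First give the walk, and say which of its stations are used. This takes $O(\ell)$ bits and determines the commands of the trip. It remains to determine which fresh token is output at each $\fn{Get}$.

The \emph{height} of a node is the length of a shortest path from it to a fresh token, in the heap at the end of the trip. Each step follows at most one edge: a data field, the value of a thunk, or the argument of a thunk. Height drops by at most $1$ along an edge. So for some $h<\rho$, at most $W/\rho$ steps follow an edge from height $h+1$ to height $h$. Call these steps \emph{crossings}. Call a node \emph{warm} if its height is at most $h$, and \emph{cold} otherwise. Only crossings lead from a cold node to a warm one.

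Every old warm node is in $X$. Indeed, by Lemma~\ref{l:wake}(2) it is within $\rho$ edges of a woken thunk in $G(w)$. That thunk has a hub as an ancestor at distance less than $r$, and the hub is selected.

A decoder replays the trip. For each register and each saved register, it keeps either the mark ``cold'' or the identity of a warm node. An old node is identified by its number in the map, and a new node by the step that creates it. We give the decoder:
\begin{enumerate}
\item[(i)] for each step, the instruction, the case that applies if it is a force, and which of the nodes obtained in the step are warm;
\item[(ii)] the warm nodes in the registers at the start;
\item[(iii)] the node reached by each crossing.
\end{enumerate}
These data suffice, by induction on the steps. An edge between two warm nodes either belongs to $H(w)$, and is then in the map, or was made earlier in the trip, when the decoder knew both its ends. Fresh tokens are warm, so the decoder identifies every token that is output.

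Items (i) and (ii) take $O(W+\ell)$ bits. In (iii), a new node takes $O(\log W)=O(\rho)$ bits, for a total of $O(W)$. Naming each old node in full would be too expensive, so we name them relative to one another.

Let $u_1,\dots,u_p$ be the old nodes in (iii), where $p\le W/\rho$. For each $u_i$, choose a woken thunk $a_i$ within $\rho$ edges of it in $G(w)$. Let $P_i$ be the chain of ancestors of $a_i$ at distance less than $r$. These are all woken. Let $z_i$ be the first member of $P_i$ that lies on an earlier chain, and let $j_i$ be its distance from $a_i$. If there is no such member, put $j_i=r$.

The members of $P_i$ before $z_i$, or all its members if $z_i$ does not exist, form disjoint sets for different $i$. The $i$th set has weight at least $j_i$, except possibly for the first chain that contains $\iota$. By Lemma~\ref{l:wake}(1),
\[
\sum_i j_i\le W+r .
\]

Now encode the $u_i$ in order, starting each code with $j_i$. If $j_i=r$, give the number of $u_i$, which takes $O(\ell)=O(j_i)$ bits. Otherwise specify $z_i$ by its place on an earlier chain, in $O(\log W)$ bits. Then give the rank of $u_i$ in $X\cap\Terr_w(z_i,j_i+1)$, which by (c) takes $O(j_i+\rho)$ bits. In both cases, specify $a_i$ with $O(\rho)$ more bits, so that the decoder can read $P_i$ from the map. The total is $O(\sum_ij_i+p\rho)=O(W+\ell)=O(c\ell)$. This proves the claim.

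\step{Step 5: compression.}
Describe $\pi$ by the map, the $t$ trips of Step~3, and one number that encodes all the remaining permutations. The trips determine at least $tb/2$ permutations. By \eqref{e:map}, the description has length at most
\[
o(t)+t\cdot O(c\ell)+(Nb-tb/2)\log b! .
\]
The decoder uses only the program, $\Gamma$ and the parameters, so different tables have different descriptions. There are $(b!)^{Nb}$ tables. Hence $c\ell=\Omega(b\log b!)=\Omega(\ell\log\ell)$, and $c=\Omega(\log\ell)$. \qed

\section{Delay}\label{s:delay}

The delay of $\Phi_{\SA}$ is constant. For lazy programs, the simulation in Proposition~\ref{p:upper} turns out to be optimal.

\begin{theorem}\label{th:delay}
Every lazy program that solves $\SA$ on-line in the model of Definition~\ref{d:machine} has $\mathrm{Delay}(n)=\Omega(\log n)$.
\end{theorem}

The hard inputs have one variable for each point of a projective space. They bind all the variables of one plane, and then read a few points on a line in that plane. We show that fast reading requires a separate hub for a constant fraction of the points of a typical plane. Fast writing does not leave room for so many hubs.

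\subsection{The Inputs}

Let $q$ be a large prime, and put
\[
Q_1=q+1,\qquad Q_2=q^2+q+1,\qquad Q_3=q^3+q^2+q+1 .
\]
Three-dimensional projective space over $\mathbb F_q$ has $Q_3$ points, $Q_3$ planes and $\Theta(q^4)$ lines. A plane contains $Q_2$ points and $Q_2$ lines, and a point lies in $Q_2$ planes. A line contains $Q_1$ points and lies in $Q_1$ planes. Within a plane, each point lies on $Q_1$ lines.

Put $\ell=\log q$, $k=\lceil\ell\rceil$, $F=q^6$ and $s=80$. A \emph{library} assigns to each line $F$ indexed \emph{batches}. Each batch is a $k$-tuple of points of that line. A family of point sets \emph{catches} a batch if at least $s$ entries of the batch lie in a single member of the family.

\begin{lemma}\label{l:library}
Fix any procedure that decodes bit strings into families of at most $q^{20}$ sets, each of at most $q^{1/4}$ points. For large $q$ there is a library with the following properties.
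\begin{enumerate}
\item A point occurs at most $2Fk/Q_1$ times among the entries of the batches of any one line.
\item The family decoded from any string of $x$ bits catches at most $x$ batches.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose all entries independently and uniformly on their lines. By the Chernoff bound, (1) fails with probability $o(1)$. A fixed family catches a fixed batch with probability at most $q^{20}(kq^{-3/4})^s\le q^{-20}$. The batches are independent, and there are at most $q^{11}$ of them. So the family catches more than $x$ batches with probability at most $q^{-9(x+1)}$. Summing over all strings shows that (2) also fails with probability $o(1)$.
\end{proof}

We fix such a library for the procedure described in Step~2 below, which does not depend on the library. The diagram $D$ has one variable for each point. For each plane and each batch, it has the list of the corresponding variables. Its root is a balanced binary tree above these lists.

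\emph{Writing} a plane means finding its list and putting a token into each variable on it that is still unbound. This takes $O(q^2)$ commands. \emph{Reading} a batch means finding its list and getting its $k$ entries. This takes $O(\ell)$ commands.

Let $\gamma>0$ be a sufficiently small absolute constant, and let $m=\lfloor q^{1-\gamma}\rfloor$. An input consists of $\mathsf{setup}_D$, $\mathsf{copy}_D$, at most $m$ writes, and possibly the read of one batch whose line lies in the last plane written. All tokens are distinct. The input is legal and has length $O(q^{10}\ell^2)\le q^{11}$.

\subsection{Proof of Theorem~\ref{th:delay}}

Suppose that every delay on these inputs is at most $c=\varepsilon\ell$. We derive a contradiction for large $q$ when $\varepsilon>0$ is small enough in terms of $\gamma$. This suffices, since for every large $n$ there is a prime with $q^{11}\le n\le(2q)^{11}$.

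Put $r=\rho=\lfloor\gamma\ell\rfloor$. We write $f\lesssim g$ to mean $f\le q^{O(\gamma)}g$ for large $q$, with an absolute constant in the exponent. This notation absorbs constants, powers of $\ell$, and bounded powers of $2^\rho$. Every heap has $\lesssim q^{10}$ nodes. A write takes at most $W=O(cq^2)$ steps.

\step{Step 1: a prefix at which woken thunks have small territories.}
Make $m$ writes. Each time, choose the plane that maximises the sum of $|\Terr(z,r)|$ over the thunks $z$ woken by that write. By Lemma~\ref{l:terr}(2), the $m$ maxima add up to $\lesssim q^{10}$. So there is a prefix $w$, ending just before a write, such that for \emph{every} plane $S$,
\begin{equation}\label{e:light}
\sum_{z\text{ woken by writing }S\text{ at }w}|\Terr_w(z,r)|\lesssim q^9 .
\end{equation}
We fix $w$ and abbreviate $\Terr_w(z,r)$ to $\Terr(z)$. A point is \emph{open} if its variable is unbound at $w$. The fraction of points that are not open is at most $mQ_2/Q_3\le q^{-\gamma}$.

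Let $H_S$ be the heap after writing $S$ at $w$. Every open point of $S$ has a fresh token in $H_S$. By Lemmas~\ref{l:wake}(1) and~\ref{l:hub}, the woken thunks have a set $Y_S$ of hubs with
\begin{equation}\label{e:few}
|Y_S|\le W/r+1=O(\varepsilon/\gamma)\,Q_2 .
\end{equation}
Assign each woken thunk to one hub that is its ancestor at distance less than $r$.

\step{Step 2: few nodes serve few batches.}
Let $\beta$ be a batch whose line lies in $S$. A node $u$ of $H_S$ \emph{serves $\beta$ in $S$} if at least $s$ entries of $\beta$ are open points whose fresh tokens lie within $\rho$ edges of $u$ in $H_S$. We claim that, for every set $U$ of old nodes,
\begin{equation}\label{e:occam}
\#\{\beta:\text{in some plane, $\beta$ is served by a node of $U$ or by a new node}\}\lesssim|U|+q^5 .
\end{equation}

To see this, record $U$ and the part of $H(w)$ within $\rho$ edges of $U$. For each plane $S$, also record:
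\begin{itemize}
\item the nodes and edges added by the write, and the point of each fresh token;
\item the part of $H(w)$ within $\rho$ edges of the target of an added edge.
\end{itemize}
The record has $(|U|+Q_3W)\,2^\rho\,O(\ell)\lesssim|U|+q^5$ bits. For each $S$ and each node $u$ that is in $U$ or is new in $H_S$, it determines the set of points whose fresh tokens lie within $\rho$ edges of $u$. There are at most $q^{20}$ such sets, each of size less than $2^{\rho+1}\le q^{1/4}$.

The procedure in Lemma~\ref{l:library} is the one that recovers this family from the record. It returns the empty family on malformed or oversized records. The family catches every batch counted in \eqref{e:occam}, so the claim follows from Lemma~\ref{l:library}(2).

\step{Step 3: a fast read needs serving nodes.}
Read $\beta$ immediately after writing $S$. This takes $O(c\ell)$ steps. Consider the nodes of $H_S$ that appear in a register during the read. Each is either there at the start or first reached along an edge of $H_S$. This is because an edge added during the read can point into $H_S$ only at a node already seen. Thus these nodes are spanned by a forest of edges of $H_S$, with $O(1)$ roots and $O(c\ell)$ nodes. The forest contains all tokens output by the read.

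Apply Lemma~\ref{l:hub} to its trees, with unit weights. We obtain $O(c/\gamma+1)$ nodes such that every node of the forest is within $\rho$ edges of one of them. Assign each open entry of $\beta$ to such a node. Nodes that receive fewer than $s$ entries account for $O(s(c/\gamma+1))\le k/10$ entries, if $\varepsilon$ is small. So all but $k/10$ of the open entries have their token within $\rho$ edges of a node that serves $\beta$ in $S$.

\step{Step 4: charging entries to hubs.}
A \emph{slot} is a triple $(S,\beta,i)$, where the line of $\beta$ lies in $S$ and $1\le i\le k$. Its point is the $i$th entry of $\beta$. There are $Q_3Q_2Fk$ slots. By Lemma~\ref{l:library}(1), at most $2Fk$ slots have a given plane $S$ and point $p$.

It follows that only an $o(1)$ fraction of the slots have a point that is not open. By \eqref{e:occam} with $U=\emptyset$, only an $o(1)$ fraction have a batch that is served by a new node. Step~3 now shows that at least $4/5$ of the slots $(S,\beta,i)$ have the following property. Their point $p$ is open, and a path of at most $\rho$ edges leads to its token from an \emph{old} node $u$ that serves $\beta$ in $S$.

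By Lemma~\ref{l:wake}(2), this path starts with a segment in $G(w)$ that ends at a woken thunk $a$. Let $z\in Y_S$ be the hub assigned to $a$. Then $u\in\Terr(z)$. We charge the slot to the triple $(S,z,p)$.

Each woken thunk has fewer than $2^{\rho+1}$ tokens within $\rho$ edges. So for each $S$, at most $(W+1)2^{\rho+1}\le q^{2+2\gamma}$ triples are charged. Put $\theta=q^{-3\gamma}$, and call a triple \emph{strong} if it receives at least $\theta Fk$ charges. The other triples receive an $o(1)$ fraction of all slots. Hence strong triples receive at least $3/4$ of the slots. Since a pair $(S,p)$ has at most $2Fk$ slots,
\begin{equation}\label{e:strong}
\text{there are at least $\tfrac38Q_3Q_2$ strong triples.}
\end{equation}

\step{Step 5: lines associated with a hub.}
For a hub $z$ and a point $p$, let $\Lambda(z,p)$ be the set of lines through $p$ that have at least $\theta F/(2Q_1)$ batches of the following kind: the batch contains $p$ and is served, in some plane, by a node of $\Terr(z)$. This set does not depend on a choice of plane.

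Let $(S,z,p)$ be strong. The lines of $S$ through $p$ that are outside $\Lambda(z,p)$ contribute at most $\theta Fk/2$ of its charges. Every other line contributes at most $2Fk/Q_1$. Therefore
\begin{equation}\label{e:lines}
S\text{ contains at least }\theta Q_1/4\text{ lines of }\Lambda(z,p).
\end{equation}

A batch contains at most $k$ points. Applying \eqref{e:occam} to $U=\Terr(z)$ gives
\[
\sum_p|\Lambda(z,p)|\lesssim\frac{2Q_1k}{\theta F}\bigl(|\Terr(z)|+q^5\bigr)\lesssim q^{-5}|\Terr(z)|+1 .
\]
There are $\lesssim q^5$ hubs in $\bigcup_SY_S$. Sum the last bound over all of them, using Lemma~\ref{l:terr}(1), and over one set $Y_S$, using \eqref{e:light}. This gives
\begin{equation}\label{e:sums}
\sum_z\sum_p|\Lambda(z,p)|\lesssim q^5,\qquad
\sum_{z\in Y_S}\sum_p|\Lambda(z,p)|\lesssim q^4 .
\end{equation}
Let $A_z=\{p:|\Lambda(z,p)|>q^{7/4}\}$. Then
\begin{equation}\label{e:A}
\sum_z|A_z|\lesssim q^{13/4},\qquad\sum_{z\in Y_S}|A_z|\lesssim q^{9/4}.
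\end{equation}

\step{Step 6: counting strong triples.}
Let $(S,z,p)$ be strong, and write $x=|A_z\cap S|$. One of four cases applies.
\begin{itemize}
\item \emph{$p\notin A_z$.} Two distinct lines lie in at most one plane. By \eqref{e:lines}, the number of possible planes for given $z$ and $p$ is
\[
\lesssim|\Lambda(z,p)|^2/q^2\le q^{-1/4}|\Lambda(z,p)| .
\]
By \eqref{e:sums}, there are $\lesssim q^{19/4}$ such triples.

\item \emph{$p\in A_z$ and $x\le q^{-1/2}|A_z|$.} A pair $(S,z)$ gives at most $x$ triples. By \eqref{e:A}, each plane gives $\lesssim q^{7/4}$. There are $\lesssim q^{19/4}$ such triples.

\item \emph{$p\in A_z$, $x>q^{-1/2}|A_z|$ and $x\ge2$.} A pair $(S,z)$ gives at most
\[
x\le2(x-1)\le2x(x-1)q^{1/2}/|A_z|
\]
triples. Two distinct points lie in $Q_1$ planes, so $\sum_Sx(x-1)\le Q_1|A_z|^2$. Thus $z$ gives at most $2Q_1q^{1/2}|A_z|$ triples. By \eqref{e:A}, there are $\lesssim q^{19/4}$ such triples.

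\item \emph{$A_z\cap S=\{p\}$.} The triple is determined by $S$ and $z\in Y_S$. By \eqref{e:few}, there are $O(\varepsilon/\gamma)\,Q_3Q_2$ such triples.
\end{itemize}
Choose $\gamma$ so that $q^{19/4+O(\gamma)}=o(q^5)$, and then choose $\varepsilon$ small enough in terms of $\gamma$. The four cases together contain fewer than $\frac38Q_3Q_2$ triples, contradicting \eqref{e:strong}. \qed

\subsection{Discussion}

Laziness enters both proofs through Lemmas~\ref{l:wake} and~\ref{l:terr}. Fresh data become reachable from an old node only through woken thunks. These thunks lie in a forest that was fixed before the data arrived, and the program pays for every link in it that it uses. Resolution has no such forest. A trip binds the variables of a station by whichever walk reaches it, and a write binds the variable of a point through whichever plane is chosen.

The two theorems use different inputs, and neither implies the other. The inputs of Section~\ref{s:delay} consist mostly of preparation, so their slow answers say nothing about total time. In Section~\ref{s:time} the preparation is renewed at constant cost per command, but the permutations are short and the resulting factor is smaller.

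\section{Related Work}\label{s:related}

\textit{Resolution and Productivity.} Structural resolution is due to Johann, Komendantskaya and Komendantskiy~\cite{JKK15}. Fu and Komendantskaya~\cite{FK16} showed that it is operationally equivalent to SLD-resolution for non-overlapping, LP-TM terminating programs, and introduced partial LP-Unif. Our separating program belongs to this class. Its advantage over lazy evaluation thus comes from unification, and not from search or from the choice among these strategies.

\textit{The Cost of Purity.} Ponder, McGeer and Ng~\cite{PMN88} asked whether applicative languages, including Prolog, are inherently less efficient than imperative ones. Ben-Amram and Galil~\cite{BG92} studied the simulation of addresses by pointers. The closest results to ours are those of Pippenger~\cite{Pip97}, who separated eager pure programs from impure ones, and of Bird, Jones and de Moor~\cite{BJdM97}, who separated them from lazy ones. We take the on-line symbolic setting and the use of permutations from the former, and the reusable channel from the latter. Neither paper gives a lower bound for lazy programs. Hughes~\cite{Hug83} used the sequentiality of lazy evaluators to show that they can be forced to waste space.

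\textit{Logical Variables in Functional Languages.} Lindstrom~\cite{Lin85} proposed adding logical variables to functional programming. Arvind, Nikhil and Pingali~\cite{ANP89} introduced I-structures for computations that are awkward to express with functional arrays. Minamide's structures with a hole~\cite{Min98} and Bagrel's destinations~\cite{Bag25} provide typed forms of single assignment. We know of no earlier lower bound showing that single assignment gives an asymptotic advantage over every call-by-need program. The determinism of thunks, which underlies $G(w)$, is also the basis of Okasaki's persistent amortised analysis~\cite{Oka98} and of its operational account by Lorenzen~\cite{Lor26}.

\textit{Lower Bound Methods.} Covering the nodes visited by a read with small neighbourhoods goes back to Chazelle's bounds for pointer machines~\cite{Cha90}. The sampling in Section~\ref{s:time} follows the methods of Katz and Trevisan~\cite{KT00} and of Panigrahy, Talwar and Wieder~\cite{PTW10}. We sample hubs of the waiting forest instead of memory cells. A single selection then supplies the information needed for many steps of the run.

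\section{Conclusions}\label{s:concl}

For on-line symbolic computation on pointer structures, lazy evaluation cannot replace the logical variable with constant overhead. One deterministic Horn clause program answers each command in constant time. Every equivalent lazy program loses a factor $\Omega(\log\log n)$ in worst-case total time and a factor $\Omega(\log n)$ in worst-case delay. The bound on delay is attained.

The exact overhead in total time remains open, between $\log\log n$ and $\log n$. Our proofs do not cover off-line computation, finite alphabets, or languages with primitive arrays. We have also not addressed the converse question, whether resolution can simulate every lazy program on-line with constant overhead.

\end{document}
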